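# Logarithmic degree is the threshold for root-$n$ regression with probabilistic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression model of Zhang, Ye and Huang (2026), peer responses are weighted by the connection probabilities of a logistic latent space network, and the latent positions also enter as regressors. Their root-$n$ inference requires the average degree $d$ to grow faster than $\sqrt n$. We determine how far this requirement can be lowered when node heterogeneity and latent positions are bounded and the design is well conditioned. For every $\kappa\in(0,1/4)$, if $d\le c_\kappa\log n$, there are models in which no test detects a peer effect of size $n^{-1/4-\kappa}$. At every bounded degree, with two latent dimensions and sufficiently large parameter bounds, no estimator is uniformly consistent. Conversely, when $d\to\infty$, a randomized estimator that uses the parameter bounds and the density scale has error of order $n^{-1/2}+e^{-cd}$. It has the same normal limit as the estimator with known network parameters when $d/\log n\to\infty$. The degree threshold for root-$n$ estimation is therefore of order $\log n$.

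## 1 Introduction

Network-linked data record a network together with a response and covariates at each node. Connected nodes may have similar responses because they influence one another, or because they share unobserved traits. These explanations are confounded in general (Shalizi and Thomas, 2011). One remedy is to learn the traits from the network and adjust for them (McFowland and Shalizi, 2023).

Zhang, Ye and Huang (2026), henceforth ZYH, combine both effects in the model
$$y=X\beta+Z\eta+\gamma Wy+\epsilon. \tag{1}$$
Here $Z$ holds the positions of a logistic latent space model, and $W$ is its row-normalized probability matrix. Neither is observed. Under bounded heterogeneity and polynomially growing degree $d$, their two-step estimator has error $O_p(n^{-1/2}+d^{-1})$. It is asymptotically normal if $d/\sqrt n\to\infty$. These conditions are sufficient, and they leave open how dense the network must be.

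Existing work does not settle this question. Hayes and Levin (2026) analyze plug-in estimators for the corresponding random dot product model. The lower bounds of Hayes and Levin (2024) arise from collinearity of the peer term, which ZYH exclude by assumption. Cai (2022) and Li, Chakraborty and Lunde (2025) correct the bias of regressions on centralities and other network statistics. For panels with independent units, Bonhomme, Jochmans and Weidner (2024) remove incidental parameter bias to any fixed order, and Beyhum et al. (2026) obtain exponentially small bias for average effects. In a network, each node is measured only against other nodes whose positions are also unknown.

We prove three results under the boundedness and identification conditions of Section 3.

1. Below a small multiple of $\log n$, the worst-case error for $\gamma$ is at least of order $n^{-1/4-\kappa}$. This is the main result. It holds in every latent dimension, with Gaussian errors and at least one covariate besides the intercept.
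2. At any bounded degree, there is a class with two latent dimensions on which uniformly consistent estimation is impossible.
3. Above a large multiple of $\log n$, the root-$n$ rate is attainable. If $d/\log n\to\infty$, estimating the network has no first-order cost.

Several ingredients have precedents. Moment-matching priors are a standard tool in functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). Lipschitz extension from graphs of bounded degree is used in node privacy (Kasiviswanathan et al., 2013). The second result uses a second-moment calculation as in Mossel, Neeman and Sly (2015). Our estimator starts from a constrained likelihood fit in the spirit of Ma, Ma and Yuan (2020). It then adapts to Bernoulli edges the use of complex variables to cancel Gaussian measurement error (Stefanski, 1989).

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 summarizes. All proofs are in the Supplementary Material.

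**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathrm{TV}$ for total variation distance. For an array $h=(h_1,\dots,h_n)$ of real or complex vectors, $\|h\|_n^2=n^{-1}\sum_i|h_i|^2$ and $\|h\|_\infty=\max_i|h_i|$. Transposition never includes complex conjugation.

## 2 Probabilistic network-linked data model

Node $i$ has a covariate $x_i\in\mathbb R^p$ and an unknown parameter $u_i=(a_i,z_i)\in\mathbb R^{1+r}$, where $p$ and $r$ are fixed. Let $\rho\in[1/n,1]$ be a density scale and put $d=n\rho$. The edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means
$$p_{ij}=\rho\, g\{\theta(u_i,u_j)\},\qquad \theta(u_i,u_j)=a_i+a_j+z_i^\top z_j,\qquad g(t)=\frac{e^t}{1+\rho e^t}. \tag{2}$$
This is the network model of ZYH with node effects $\alpha_i=a_i+\frac12\log\rho$.

Set $p_{ii}=0$ and $W_{ij}=W_{ij}(u)=p_{ij}/\sum_kp_{ik}$. The response follows (1), and its mean is $\mu=(I-\gamma W)^{-1}(X\beta+Z\eta)$. We observe $(A,X,y)$ and wish to estimate $\zeta=(\beta^\top,\eta^\top,\gamma)^\top$.

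### 2.1 Computing algorithm

The estimator replaces $u$ by a complex random array $\tilde u$, built so that holomorphic functions of $\tilde u$ are nearly unbiased. It uses $\rho$, the bound $B$ of Section 3, and two large constants $C_0,C_1$ depending only on $(p,r,B)$. Put
$$q=2r+4,\qquad L=\min\{\lceil\log n\rceil,\lfloor d/C_0\rfloor\},\qquad \tau=d^{-1/4}+\sqrt{L/d},\qquad R=C_1\tau .$$

**Algorithm 1.**

1. Give each dyad $\{i,j\}$ an independent uniform label from the $q$-element set $\{1,2\}\cup(\{i,j\}\times[r+1])$. Let $I^1_{ij}$, $I^2_{ij}$ and $I_{ijl}$ indicate the labels $1$, $2$ and $(i,l)$. All indicators are zero when $i=j$.

2. Let $\bar u$ maximize
$$\sum_{i<j}\big[qI^1_{ij}A_{ij}\theta(u_i,u_j)-\log\{1+\rho e^{\theta(u_i,u_j)}\}\big]$$
subject to $\|u\|_\infty\le B$ and $Z^\top1=0$. Put $\bar b_j=(1,\bar z_j^\top)^\top$. Let $\Pi$ be the orthogonal projector onto
$$\mathcal T=\{(h_a,E)\in\mathbb R^n\times\mathbb R^{n\times r}:E^\top1=0,\ \bar Z^\top E=E^\top\bar Z\}.$$

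3. For each $i$, let $\hat u_i$ maximize $\sum_jI^2_{ij}[A_{ij}\theta(v,\bar u_j)-\log\{1+\rho e^{\theta(v,\bar u_j)}\}]$ over $|v|\le B$. Put $u^\circ=\Pi\hat u$.

4. For each $(i,l)$, compute
$$T_j=\frac qd\,I_{ijl}\bar b_{jl}\big[A_{ij}-\rho g\{\theta(u_i^\circ,u_j^\circ)\}\big],\qquad H_k=k!\sum_{j_1<\dots<j_k}T_{j_1}\cdots T_{j_k}\quad(k\le L).$$
If $|H_k|\le(R/8)^k$ for all $k\le L$, draw an angle $\varphi$ with density $1+2\sum_{k=1}^LH_kR^{-k}\cos k\varphi$ relative to the uniform law. Otherwise draw $\varphi$ uniformly. The draws are independent. Set $U_{il}=Re^{\sqrt{-1}\varphi}$.

5. Define $F_{il}(u)=(q/n)\sum_jI_{ijl}\bar b_{jl}\,g\{\theta(u_i,u_j)\}$ and $\Gamma=\{\Pi\,DF(u^\circ)|_{\mathcal T}\}^{-1}\Pi$. For a complex array $v$, let $h(v)$ be the limit of the iteration
$$h\mapsto h-\Gamma\{F(u^\circ+h)-F(u^\circ)-v\} \tag{3}$$
started at zero. Set $\tilde u=u^\circ+h(U)$.

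6. With $V(u)=(X,Z,W(u)y,y)$ and $S(u)=n^{-1}V(u)^\top V(u)$, write
$$\operatorname{Re}S(\tilde u)=\begin{pmatrix}\tilde G&\tilde s\\ \tilde s^\top&\|y\|_n^2\end{pmatrix}.$$
Return $\tilde\zeta=\tilde G^{-1}\tilde s$ and $\tilde\sigma^2=\|y\|_n^2-\tilde s^\top\tilde\zeta$.

If any step is undefined, the output is zero.

## 3 Theory

Let $\mathcal P_n(B,d)$ be the class of models (1)–(2) that satisfy the following assumptions.

**Assumption 1.** $\|u\|_\infty\le B$ and $Z^\top1=0$.

**Assumption 2.** The quantities $\max_i|x_i|$, $|\beta|$ and $|\eta|$ are at most $B$, and $|\gamma|\le1-1/B$. The matrix $G_n=n^{-1}(X,Z,W\mu)^\top(X,Z,W\mu)$ has smallest eigenvalue at least $1/B$.

**Assumption 3.** The errors are i.i.d. and independent of $A$. They have mean zero, variance $\sigma^2\in[1/B,B]$ and fourth moment at most $B$.

Every expected degree is then of order $d$. Up to the values of the constants, Assumptions 1 and 2 are the network and response conditions of ZYH with bounded heterogeneity, including their identification condition for $\gamma$. Assumption 3 is weaker than their sub-Gaussian condition.

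### 3.1 Lower bounds

The infima below run over all estimators, including randomized ones that know $B$, $\rho$ and the error distribution.

**Theorem 1.** *Fix $p\ge2$ and $r\ge1$. There is $B_0=B_0(p,r)$, and for every $\kappa\in(0,1/4)$ there is $c_\kappa>0$, with the following property. Suppose $1\le d\le c_\kappa\log n$. For large $n$ there are two priors on $\mathcal P_n(B_0,d)$, with a common fixed design and $N(0,1)$ errors, such that:*

- *$\gamma=0$ under the first prior and $\gamma=n^{-1/4-\kappa}$ under the second;*
- *the total variation distance between the induced laws of $(A,y)$ tends to zero.*

*Consequently, for every $B\ge B_0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \sup_{\mathcal P_n(B,d)}\Pr\big(|\hat\gamma-\gamma|\ge\tfrac12n^{-1/4-\kappa}\big)\ge\tfrac12 .$$

When $d=o(\log n)$, the theorem applies for every $\kappa$. A test of $\gamma=0$ that is valid on the class then has no asymptotic power beyond its size against some peer effects of size $n^{-1/4-\kappa}$. With $u$ known, effects of order $n^{-1/2}$ are detectable. For $r=1$ the construction has $\eta\to0$, while for $r\ge2$ it has $|\eta|\ge1$.

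The idea is as follows. Place the nodes on an integer lattice, and move node $i$ by $w$ in a direction whose cohesion coefficient $s$ is small. The likelihood for $w$ depends on the data only through $M_i+se_i$. Here $M_i$ is an integer sum of neighbors' coordinates and $e_i$ is the response residual. The distance of this statistic from the nearest integer, with its sign, reveals $e_i$. A suitable signed mixture of displacements can therefore imitate the shift in the mean response that a peer effect produces.

The imitation requires moving a fraction $\omega\approx\gamma/s$ of the nodes. It fails on dyads joining two displaced nodes, which have frequency $\omega^2$. These stay undetected while $\omega^2\ll n^{-1/2}$, which gives the exponent $1/4$.

At bounded degree, consistency itself can fail.

**Theorem 2.** *Let $p=r=2$. There is an absolute constant $\gamma_0>0$ such that, for every $\bar d<\infty$, some $B=B(\bar d)$ satisfies the following. If $1\le d\le\bar d$, then*
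$$\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \sup_{\mathcal P_n(B,d)}\Pr(|\hat\gamma-\gamma|\ge\gamma_0/2)\ge\tfrac14 .$$

The models in both theorems meet all assumptions of ZYH except those on the growth of the degree.

### 3.2 Response inference

The pair $(Z,\eta)$ is identified only up to an orthogonal transformation. We write $u^*$ and $\zeta^*$ for the true parameters after the transformation that minimizes $\|\bar Z-Z^*\|_F$. This does not affect $\beta$ or $\gamma$. Let $\hat\zeta^{\rm or}$ be the infeasible least squares coefficient of $y$ on $(X,Z^*,W(u^*)y)$.

**Theorem 3.** *Fix $p$, $r$ and $B$, and choose $C_1$ and then $C_0$ sufficiently large. Along every sequence of models in $\mathcal P_n(B,d)$ with $d\to\infty$,*
$$|\tilde\zeta-\hat\zeta^{\rm or}|=O_p(\tau n^{-1/2}+e^{-L}),\qquad|\tilde\zeta-\zeta^*|=O_p(n^{-1/2}+e^{-d/C_0}).$$
*If also $d/\log n\to\infty$, then $\tilde\zeta-\hat\zeta^{\rm or}=o_p(n^{-1/2})$ and*
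$$\tilde\sigma^{-1}\tilde G^{1/2}\sqrt n(\tilde\zeta-\zeta^*)\to_dN(0,I_{p+r+1}).$$

Under bounded heterogeneity, this replaces the term $d^{-1}$ in the rate of ZYH by $e^{-d/C_0}$. It also replaces their condition $d/\sqrt n\to\infty$ by $d/\log n\to\infty$, with the same asymptotic covariance $\sigma^2G_n^{-1}$ for these coefficients. The root-$n$ rate holds once $d\ge C_0\log n$. By Theorem 1, the order $\log n$ cannot be lowered.

## 4 Summary

For $p\ge2$ and $B\ge B_0$, root-$n$ estimation of the peer effect over $\mathcal P_n(B,d)$ is possible above one constant multiple of $\log n$ and impossible below another. When $d=o(\log n)$, no rate $n^{-a}$ with $a>1/4$ is attainable.

We have not shown that the exponent $1/4$ is attained below the threshold, and the two threshold constants are not matched. Theorem 3 does not cover the growing heterogeneity allowed by ZYH. Algorithm 1 shows what is statistically possible, and we make no claim about its computational cost or finite-sample accuracy.

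## References

- Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
- Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.
- Cai, Y. (2022). Linear regression with centrality measures. arXiv:2210.10024.
- Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.
- Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.
- Kasiviswanathan, S., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). Analyzing graphs with node differential privacy. *Theory of Cryptography Conference*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
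- Li, W., Chakraborty, N. and Lunde, R. (2025). Assumption-lean inference for network-linked data. arXiv:2510.00287.
- Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *J. Mach. Learn. Res.* 21.
- McFowland, E. and Shalizi, C. (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. *J. Amer. Statist. Assoc.* 118.
- Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.
- Shalizi, C. and Thomas, A. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.* 40.
- Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
- Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
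- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.
- Zhang, J., Ye, S. and Huang, D. (2026). Linear regression with probabilistic networks for network-linked data. arXiv:2610.18937.

---

# Supplementary Material

## Section I. Notation

The constants $c,C>0$ may change from line to line. They depend only on $(p,r,\kappa)$ for Theorem 1, are absolute for Theorem 2, and depend only on $(p,r,B)$ for Theorem 3. Inequalities are asserted for large $n$.

**Centering.** The lower bounds use $a_i=0$ and positions whose mean $z_\bullet$ may be nonzero. Replace $(a_i,z_i)$ by $(z_\bullet^\top z_i-|z_\bullet|^2/2,\ z_i-z_\bullet)$ and add $\eta^\top z_\bullet$ to the intercept. This centers $Z$ without changing the law of the data, so we use uncentered positions in those proofs.

**Weights.** For bounded $u$, the matrix $W$ is row stochastic with entries at most $C/n$, and so are its positive powers. Hence $W(I-\gamma W)^{-1}$ has entries $O(1/n)$, and $\|(I-\gamma W)^{-1}-I\|_F\le C|\gamma|$. For standard normal errors and $|\gamma|\le1/2$, the Gaussian Kullback–Leibler formula and Pinsker's inequality give
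$$\mathrm{TV}\{\text{law of }y,\ N(\mu',I)\}\le C(|\gamma|+|\mu-\mu'|)\qquad\text{for every }\mu'\in\mathbb R^n. \tag{A1}$$

**Node distance.** For data sets $D=(A,y)$ and $D'=(A',y')$, let $\operatorname{dist}(D,D')$ be the least number of nodes whose deletion makes them equal. This is a metric.

**Harmonic measure.** For real $\Delta$ with $|\Delta|\le R/8$, let $\mathcal H_\Delta$ be the law of $Re^{\sqrt{-1}\varphi}$ when $\varphi$ has density $1+2\sum_{k\ge1}(\Delta/R)^k\cos k\varphi$ relative to the uniform law. This Poisson kernel lies between $7/9$ and $9/7$. A function holomorphic near the closed disc of radius $R$ has $\mathcal H_\Delta$-mean equal to its value at $\Delta$.

## Section II. Proofs of the main theorems

### Proof of Theorem 1

Put
$$\delta=n^{-1/4-\kappa},\qquad s=n^{-\kappa/2},\qquad\omega=\delta/s,\qquad m=\lceil1/(2\kappa)\rceil,\qquad N=\lceil c'\log n\rceil .$$
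Then $\delta\le\omega$ and $\delta s^m\le\omega^2=n^{-1/2-\kappa}$. We take $c_\kappa\le c'$, so that $d\le N$.

The letter $K$ denotes quantities bounded by $C^N$, with $C$ independent of $c'$ and $c_\kappa$. It absorbs fixed powers of $\log n$. Only finitely many such bounds occur, so we can fix $c'>0$ small enough that each satisfies $K\le n^{\kappa/4}$.

*Step 1: the models.* Let $(t_i,\xi_i)$ run cyclically through $\{-1,0,1\}^r\times\{-1,1\}^{p-1}$. Set
$$x_i=(1,\ t_{i1}^2+\xi_{i1},\ \xi_{i2},\dots,\xi_{i,p-1})^\top,\qquad\beta=(0,1,0,\dots,0)^\top,\qquad\eta=(s,1,\dots,1)^\top .$$
For $w\in[0,1]^n$, let $a_i=0$ and obtain $z_i$ from $t_i$ by adding $w_i$ to the first coordinate. Then $x_i^\top\beta+z_i^\top\eta=f_i+sw_i$, where $f_i=x_{i2}+\eta^\top t_i$. Hypothesis $b\in\{0,1\}$ has $\gamma=b\delta$.

Call $w$ sparse if it has at most $n^{3/4}$ nonzero entries. Since $\rho\to0$, uniformly over sparse $w$ and over nodes with $w_i=0$,
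$$(W\mu)_i=\frac{2\cosh t_{i1}}{1+2\cosh t_{i1}}+\sum_{l=2}^r\frac{2\sinh t_{il}}{1+2\cosh t_{il}}+o(1).$$
On the lattice, the first term equals $2/3$ plus a positive multiple of $t_{i1}^2$, and the sum is linear in $t_i$. The functions $1,t_1^2,t_1,\dots,t_r,\xi_1,\dots,\xi_{p-1}$ are linearly independent. Thus $G_n$ has a positive definite limit depending only on $(p,r)$. All models with sparse $w$ therefore lie in $\mathcal P_n(B_0,d)$ for a suitable $B_0(p,r)$.

*Step 2: the priors.* For $v\in[0,1]$, define the deterministic functions
$$\psi_i(v)=\frac{\sum_{j\ne i}g(t_i^\top t_j+vt_{j1})f_j}{\sum_{j\ne i}g(t_i^\top t_j+vt_{j1})},\qquad J_i(v)=e^{-s^2v^2/2}\prod_{j\ne i}\frac{1+\rho e^{t_i^\top t_j}}{1+\rho e^{t_i^\top t_j+vt_{j1}}}.$$
We have $|\psi_i|\le C$ and $K^{-1}\le J_i\le K$.

Let $\nu$ be the signed measure of Lemma A1. Let $\pi_i^0$ and $\pi_i^1$ be the positive and negative parts of $\omega\psi_i(0)J_i^{-1}\nu$. Their masses $\omega_i^0,\omega_i^1$ are at most $K\omega=o(1)$. Under hypothesis $b$, draw the $w_i$ independently from the law $\bar\pi_i^b$ that consists of $\pi_i^b$ and an additional atom of mass $1-\omega_i^b$ at zero.

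The expected number of nonzero entries is at most $K\omega n=o(n^{3/4})$. Conditioning on sparsity thus changes each prior by $o(1)$ in total variation. The conditioned priors are the ones in the theorem, and it suffices to compare the unconditioned ones.

*Step 3: independent responses.* For sparse $w$, a Neumann expansion gives
$$\mu_i=f_i+sw_i+b\delta\psi_i(w_i)+O(\delta^2+\delta n^{-1/4})$$
uniformly in $i$. The remainder vector has Euclidean norm $O(n^{-\kappa})$. By (A1), at a cost of $o(1)$ in total variation, we may take the responses to be independent given $w$, with
$$y_i\sim N\{f_i+sw_i+b\delta\psi_i(w_i),\,1\}.$$
Let $P^b$ be the resulting mixture law of $(A,y)$.

Put $e_i=y_i-f_i$. Let $\mathcal G$ be the set of data with all degrees at most $N$ and all $|e_i|\le\log n$. For any $w$, a given degree exceeds $N$ with probability at most $(Cd/N)^N\le(Cc_\kappa/c')^N$. Choose $c_\kappa$ so that this is at most $n^{-2}$. Then $P^b(\mathcal G)\to1$ for both $b$. The remaining estimates hold uniformly on $\mathcal G$.

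*Step 4: single nodes.* Use as reference the law with $w=0$ and $b=0$. Given $w$, the likelihood ratio of hypothesis $b$ is
$$\prod_i\ell_i^b(w_i)\ \exp\Big\{\sum_{i<j}\phi_{ij}(w_i,w_j)\Big\}.$$
With $M_i=\sum_jA_{ij}t_{j1}$, the node factors are
$$\ell_i^0(v)=J_i(v)e^{v(M_i+se_i)},\qquad\ell_i^1(v)=\ell_i^0(v)\exp\{\delta\psi_i(v)(e_i-sv)-\delta^2\psi_i(v)^2/2\}.$$
The interaction $\phi_{ij}$ is $A_{ij}w_iw_j$ plus the mixed second difference of $-\log(1+\rho e^{z_i^\top z_j})$ in $(w_i,w_j)$. Therefore
$$|\phi_{ij}|\le(A_{ij}+C\rho)\,1\{w_i\ne0,\ w_j\ne0\},\qquad\sum_j|\phi_{ij}|\le CN. \tag{A2}$$

Let $S_i^b=\int\ell_i^b\,d\bar\pi_i^b$. We have
$$\ell_i^b\le K,\qquad|\ell_i^1-\ell_i^0|\le K\delta,\qquad\ell_i^0(0)=1,\qquad\ell_i^1(0)=1+\delta\psi_i(0)e_i+O(K\delta^2).$$
It follows that $S_i^b=1+O(K\omega)$ and
$$S_i^1-S_i^0=\omega_i^0-\omega_i^1+\delta\psi_i(0)e_i-\omega\psi_i(0)\int e^{v(M_i+se_i)}\nu(dv)+O(K\omega^2).$$
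Here $M_i$ is an integer with $|M_i|\le N$, and $|se_i|\le1$. By Lemma A1 the integral is $se_i+O(Ks^{m+1})$. The terms in $e_i$ cancel because $\omega s=\delta$. Since $\delta s^m\le\omega^2$, we obtain
$$\log(S_i^1/S_i^0)=\omega_i^0-\omega_i^1+O(K\omega^2). \tag{A3}$$
The leading term does not depend on the data.

*Step 5: interactions.* Let $\tilde\pi_i^b=\ell_i^b\bar\pi_i^b/S_i^b$. This probability measure gives mass at most $K\omega$ to $\{w_i\ne0\}$. For $V\subseteq[n]$, define
$$\Xi^b(V)=\int\exp\Big\{\sum_{i<j,\ i,j\in V}\phi_{ij}\Big\}\prod_{i\in V}d\tilde\pi_i^b .$$
Then
$$\Lambda:=\log\frac{dP^1}{dP^0}=\sum_i\log\frac{S_i^1}{S_i^0}+\log\Xi^1([n])-\log\Xi^0([n]).$$

For $i\in V$, the ratio $\Xi^b(V)/\Xi^b(V\setminus i)$ is the expectation of $\exp\{\sum_{j\in V\setminus i}\phi_{ij}\}$. In this expectation $w_i\sim\tilde\pi_i^b$, and the other coordinates are drawn independently of $w_i$ from the Gibbs measure normalized by $\Xi^b(V\setminus i)$.

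By (A2), under that Gibbs measure the conditional probability of $w_j\ne0$ given the other coordinates is at most $e^{2CN}K\omega$. Using (A2) again, with $|e^x-1|\le e^{CN}|x|$ for $|x|\le CN$, gives
$$\Big|\frac{\Xi^b(V)}{\Xi^b(V\setminus i)}-1\Big|\le e^{CN}\sum_{j\in V\setminus i}(A_{ij}+C\rho)\Pr(w_i\ne0)\Pr(w_j\ne0)\le K\omega^2. \tag{A4}$$

*Step 6: conclusion.* Suppose $D,D'\in\mathcal G$ agree after a set of $k$ nodes is deleted. Let $V_0$ consist of those nodes and their neighbors in either graph, so that $|V_0|\le(2N+1)k$.

A node outside $V_0$ has the same response and the same adjacency row in both data sets. Its $S_i^b$ is therefore the same in both, and so is $\Xi^b([n]\setminus V_0)$. Apply (A3) to the nodes of $V_0$, and remove them one at a time using (A4). This gives
$$|\Lambda(D)-\Lambda(D')|\le K\omega^2\operatorname{dist}(D,D').$$

Under $P^0$, the data are generated by $n$ independent blocks. Block $i$ contains $w_i$, $\epsilon_i$ and the uniform variables that decide the edges from $i$ to nodes $j<i$. Changing one block moves the data by node distance at most one. Since $n(K\omega^2)^2\to0$, Lemma A2 gives $\mathrm{TV}(P^0,P^1)\to0$. The bound for estimators follows by using $1\{\hat\gamma>\delta/2\}$ as a test. $\blacksquare$

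### Proof of Theorem 2

Let $(t_{i1},t_{i2},\xi_i)$ run cyclically through $\{0,1\}^2\times\{-1,1\}$, and set $x_i=(1,\ \xi_i+t_{i1}+t_{i2})^\top$. The errors are $N(0,1)$. Fix $v\in(0,1)$, put $v'=\log\cosh v$, and draw independent uniform signs $\varsigma_i$. Under hypothesis $k\in\{1,2\}$, let
$$a_i=0,\qquad z_i=(\sqrt{v'}\,t_{ik},\ \sqrt v\,\varsigma_it_{i,3-k})^\top .$$
Then
$$e^{z_i^\top z_j}=e^{v't_i^\top t_j}\,(1+\varsigma_i\varsigma_j\,t_{i,3-k}t_{j,3-k}\tanh v). \tag{A5}$$

*The network.* Replacing $p_{ij}$ by $\rho e^{z_i^\top z_j}$ costs $O(n^2\rho^3)=o(1)$ in Kullback–Leibler divergence. Let $Q$ be the law of independent edges with means $q_{ij}=\rho e^{v't_i^\top t_j}$. It does not depend on $k$.

By (A5), the second moment of the mixture likelihood ratio relative to $Q$ is $E\prod_{i<j}(1+c_{ij}\varsigma_i\varsigma_j)$, where
$$0\le c_{ij}\le\frac{q_{ij}\tanh^2v}{1-q_{ij}}\le\frac an,\qquad a=C\bar dv^2 .$$
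Every monomial in the signs has nonnegative mean, so this expectation increases in each $c_{ij}$. For $a<1$ it is therefore at most
$$E\exp\Big\{\frac a{2n}\Big(\sum_i\varsigma_i\Big)^2\Big\}\le(1-a)^{-1/2}.$$
Choose $v=v(\bar d)$ so small that both network laws are within $1/10$ of $Q$ in total variation.

*The responses.* Let $\lambda=e^{v'}/(1+e^{v'})-1/2>0$. For $\gamma_0\in(0,1/2)$, let $m$ solve $m=\gamma_0\lambda(1+m)$, and put $\mu_i^\circ=x_{i2}+mt_{i1}$. By (A5), under either hypothesis,
$$(W\mu^\circ)_i=1+m/2+\lambda\{(1+m)t_{i1}+t_{i2}\}+e_i .$$
The remainder satisfies $\|e\|_\infty\le C(\rho+\Sigma/n)$, where $\Sigma$ is the largest absolute sum of signs over one of the eight classes of $(t_i,\xi_i)$. Hence $E|e|\le C$.

Under hypothesis 1, take $\gamma=0$, $\beta=(0,1)^\top$ and $\eta=(m/\sqrt{v'},0)^\top$. Then $y\sim N(\mu^\circ,I)$.

Under hypothesis 2, take $\gamma=\gamma_0$, $\beta=(-\gamma_0(1+m/2),1)^\top$ and $\eta=(-\gamma_0\lambda/\sqrt{v'},0)^\top$. Then $\mu=\mu^\circ+\gamma_0(I-\gamma_0W)^{-1}e$. By (A1), the conditional law of $y$ given the signs is on average within $C\gamma_0$ of $N(\mu^\circ,I)$. Choose $\gamma_0$ so that $C\gamma_0\le1/10$.

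*Conclusion.* The functions $1$, $\xi+t_1+t_2$, $t_k$, $\varsigma t_{3-k}$ and $(1+m)t_1+t_2$ are linearly independent for each $k$. So $G_n$ has a positive definite limit in probability. With probability tending to one, the models lie in $\mathcal P_n(B,d)$ for some $B(\bar d)$.

After conditioning on that event, both joint laws are within $1/4$ of $Q\otimes N(\mu^\circ,I)$, and hence within $1/2$ of each other. The two error probabilities of any test then sum to at least $1/2$, which proves the claim. $\blacksquare$

### Proof of Theorem 3

Condition on $y$, the labels, and the edges labeled 1 or 2. Work on the events of Lemmas A3 and A4. Since $\tau\le C_0^{-1/2}+o(1)$, a large $C_0$ makes $\tau$ and $R$ as small as required. Let $\mathcal B$ be the exceptional set of Lemma A3, and put $\vartheta=(|\mathcal B|/n)^{1/2}=O_p(e^{-L})$.

*Step 1: the law of $U$.* Different pairs $(i,l)$ use disjoint sets of dyads, so the $U_{il}$ are independent. For the pair $(i,l)$, we have $\sum_jET_j=\Delta_{il}$, where $\Delta=F(u^*)-F(u^\circ)$. Also,
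$$|T_j|\le C/d,\qquad\sum_jET_j^2\le C/d,\qquad|ET_j|\le C(|u_i^\circ-u_i^*|+|u_j^\circ-u_j^*|)/n .$$
By Lemma A3, the hypotheses of Lemma A5 hold for every $i\notin\mathcal B$.

Let $\Delta^\dagger$ equal $\Delta$ outside $\mathcal B$ and zero on $\mathcal B$. Coupling each coordinate gives an array $U^\dagger$ with independent entries $U_{il}^\dagger\sim\mathcal H_{\Delta_{il}^\dagger}$ such that
$$E\|U-U^\dagger\|_n^2\le CR^2(n^{-1}+e^{-2L}+\vartheta^2). \tag{A6}$$

*Step 2: the target.* Set the rows of $u^*-u^\circ$ in $\mathcal B$ to zero, apply $\Pi$, and call the result $h^\dagger$. Since $u^*-u^\circ\in\mathcal T$, Lemma A3 gives
$$\|h^\dagger\|_\infty\le C\tau,\qquad\|u^\circ+h^\dagger-u^*\|_n\le C\vartheta .$$
Put $v^\dagger=F(u^\circ+h^\dagger)-F(u^\circ)$, so that $\|v^\dagger\|_\infty\le C\tau$. The array $h^\dagger$ is a fixed point of (3) at $v=v^\dagger$. Uniqueness in Lemma A4 gives $h(v^\dagger)=h^\dagger$.

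On real arrays with bounded rows, $F$ has bounded rows and is $C$-Lipschitz in $\|\cdot\|_n$. Hence $\|v^\dagger-\Delta^\dagger\|_n\le C\vartheta$, and Lemma A4 yields
$$\|u^\circ+h(\Delta^\dagger)-u^*\|_n\le C\vartheta. \tag{A7}$$

*Step 3: the sample moments.* Consider either real arrays with bounded rows or the complex ball $\|u-u^\circ\|_\infty\le c_0$ of Lemma A4. On both convex sets, $g$ and $g'$ are bounded at the values $\theta(u_i,u_j)$, and $|\sum_{j\ne i}g\{\theta(u_i,u_j)\}|\ge cn$. Cauchy–Schwarz gives
$$|(W(u)y)_i|\le C\|y\|_n,\qquad|D(W(u)y)_i[h]|\le C\|y\|_n(|h_i|+\|h\|_n).$$
Every entry $\Psi$ of $S(u)$ is therefore Lipschitz in $\|\cdot\|_n$ on both sets, with constant $C_y=C(1+\|y\|_n)^2=O_p(1)$.

By Lemma A4, $\Phi(v)=\Psi\{u^\circ+h(v)\}$ is holomorphic and its Euclidean Lipschitz constant is at most $CC_y/\sqrt n$. Lemma A6 gives $\Phi(U^\dagger)-\Phi(\Delta^\dagger)=O_p(R/\sqrt n)$. The array $h(\Delta^\dagger)$ is real, so (A6) and (A7) now imply
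$$S(\tilde u)-S(u^*)=O_p(\tau n^{-1/2}+e^{-L}). \tag{A8}$$

*Step 4: least squares.* At the true parameters, write $\mathsf C=(X,Z^*,W\mu)$ and $\mathsf Q=W(I-\gamma W)^{-1}$. Then $Wy=W\mu+\mathsf Q\epsilon$. Since $\mathsf Q$ has entries $O(1/n)$, both $|\mathsf Q\epsilon|$ and $\epsilon^\top\mathsf Q\epsilon$ are $O_p(1)$. The oracle Gram matrix is thus $G_n+o_p(1)$, the oracle residual variance is $\sigma^2+o_p(1)$, and
$$\sqrt n(\hat\zeta^{\rm or}-\zeta^*)=G_n^{-1}n^{-1/2}\mathsf C^\top\epsilon+o_p(1).$$
The rows of $\mathsf C$ are bounded, and the aligning transformation is independent of $\epsilon$. Lyapunov's theorem gives
$$\sigma^{-1}G_n^{1/2}\sqrt n(\hat\zeta^{\rm or}-\zeta^*)\to_dN(0,I).$$

Since $\lambda_{\min}(G_n)\ge1/B$, the bound (A8) carries over to $\tilde\zeta-\hat\zeta^{\rm or}$. It also gives consistency of $\tilde G$ and $\tilde\sigma^2$. The second rate follows from $e^{-L}\le n^{-1}+e^{1-d/C_0}$. If $d/\log n\to\infty$, then $\tau\to0$ and $e^{-L}\le1/n$, so Slutsky's theorem completes the proof. $\blacksquare$

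## Section III. Auxiliary lemmas and proofs

**Lemma A1.** *For every integer $m\ge1$ there is $C_m$ with the following property. For each integer $N\ge1$, some finitely supported signed measure $\nu$ on $[0,1]$ has total variation at most $C_m^N$ and satisfies*
$$\Big|\int e^{(k+t)v}\nu(dv)-t\Big|\le C_m^N|t|^{m+1}\qquad\text{for all integers }|k|\le N\text{ and all }t\in[-1,1].$$

**Proof of Lemma A1.** Put $M=(m+1)(2N+1)$ and $x_k=e^{k/M}$ for $|k|\le N$. Since $N/M\le1/4$, these points lie in $[3/4,2]$ and are at least $3/(4M)$ apart. On the disjoint discs $|x-x_k|\le1/(4M)$, define the holomorphic function $f(x)=M\log(x/x_k)$. It satisfies $|f|\le1$.

List the points $x_k$, each repeated $m+1$ times, as $\xi_1,\dots,\xi_M$. The Hermite interpolant of $f$ is the real polynomial
$$Q(x)=\sum_{l=1}^Mf[\xi_1,\dots,\xi_l]\prod_{j<l}(x-\xi_j),\qquad f[\xi_1,\dots,\xi_l]=\frac1{2\pi\sqrt{-1}}\oint\frac{f(x)\,dx}{\prod_{j\le l}(x-\xi_j)}.$$
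The contour consists of the boundaries of the discs, and its length is at most $2\pi$.

From any point of the contour, the $j$th nearest distinct $x_k$ is at distance at least $j/(6M)$. Counting multiplicity, the $j$th nearest of $\xi_1,\dots,\xi_l$ is at distance at least $j/\{6(m+1)M\}$. Hence
$$|f[\xi_1,\dots,\xi_l]|\le\{6(m+1)M\}^l/l!.$$
The coefficients of $\prod_{j<l}(x-\xi_j)$ have absolute sum at most $3^l$. Writing $Q(x)=\sum_{j<M}q_jx^j$, we get $\sum_j|q_j|\le e^{18(m+1)M}$.

Let $\nu$ put mass $q_j$ at $j/M$. Then $\int e^{(k+t)v}\nu(dv)=Q(x_ke^{t/M})$, while $f(x_ke^{t/M})=t$ near $t=0$. The difference in the lemma therefore vanishes to order $m+1$ at $t=0$. Its derivative of order $m+1$ is at most $e^{N+1}\sum_j|q_j|$ in absolute value on $[-1,1]$. Taylor's theorem completes the proof. $\blacksquare$

**Lemma A2.** *Let $P^0,P^1$ be laws of $D=(A,y)$ with positive densities that are continuous in $y$, and let $\Lambda=\log(dP^1/dP^0)$. Suppose that under $P^0$ the data are a function of $n$ independent blocks, and that changing one block moves the data by node distance at most one. Suppose also that $\Lambda$ is $\lambda$-Lipschitz in node distance on a compact set $\mathcal G$. If $P^0(\mathcal G)\to1$, $P^1(\mathcal G)\to1$ and $n\lambda^2\to0$, then $\mathrm{TV}(P^0,P^1)\to0$.*

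**Proof of Lemma A2.** Define
$$\tilde\Lambda(D)=\inf_{D'\in\mathcal G}\{\Lambda(D')+\lambda\operatorname{dist}(D,D')\}.$$
This function is bounded, lower semicontinuous and $\lambda$-Lipschitz, and it equals $\Lambda$ on $\mathcal G$. Let $a=E^0\tilde\Lambda$. The bounded differences inequality gives $E^0e^{2(\tilde\Lambda-a)}\le e^{n\lambda^2/2}$, and Jensen's inequality gives $E^0e^{\tilde\Lambda-a}\ge1$. Thus $E^0(e^{\tilde\Lambda-a}-1)^2\to0$.

It follows that
$$P^1(\mathcal G)=e^aE^0[e^{\tilde\Lambda-a}1_{\mathcal G}]=e^a\{1+o(1)\},$$
so $a\to0$. Hence $E^0[|e^\Lambda-1|1_{\mathcal G}]\to0$. Both laws give vanishing mass to the complement of $\mathcal G$. $\blacksquare$

**Lemma A3.** *In the setting of Theorem 3, there is a set $\mathcal B\subseteq[n]$, determined by the labels and the edges labeled 1 or 2, with $|\mathcal B|/n=O_p(e^{-2L})$. With probability tending to one:*

1. *$\|\bar u-u^*\|_n\le Cd^{-1/4}$, $\bar Z^\top\bar Z\succeq cnI$ and $u^*\in\mathcal T$;*
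2. *$\|(I-\Pi)h\|_\infty\le C\|h\|_n$ for all $h$;*
3. *$\|u^\circ\|_\infty\le C$, $\|u^\circ-u^*\|_n\le C\tau$, and $|u_i^\circ-u_i^*|\le C\tau$ for $i\notin\mathcal B$.*

**Proof of Lemma A3.** *Part 1.* The variables $\mathsf E_{ij}=qI^1_{ij}A_{ij}-p_{ij}$, $i<j$, are independent, centered and bounded, with variances $O(\rho)$. Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors give
$$\sup_{\|x\|_\infty,\|x'\|_\infty\le1}|x^\top\mathsf Ex'|\le Cn\sqrt d$$
with probability tending to one.

The matrix $\Theta$ with entries $\theta(\bar u_i,\bar u_j)-\theta(u_i^*,u_j^*)$ is a sum of $2r+2$ outer products of vectors with bounded entries. The function $\log(1+\rho e^t)$ has second derivative at least $c\rho$ on the relevant interval. Optimality of $\bar u$ therefore gives
$$c\rho\sum_{i<j}\Theta_{ij}^2\le\sum_{i<j}\mathsf E_{ij}\Theta_{ij}\le Cn\sqrt d .$$
Including the diagonal, $\|\Theta\|_F^2\le Cn^2d^{-1/2}$.

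By centering, the additive part of $\Theta$ is orthogonal to $\bar Z\bar Z^\top-Z^*Z^{*\top}$, and its squared norm is at least $2n|\bar a-a^*|^2$. Lemma 5.4 of Tu et al. (2016) states that
$$\min_{O^\top O=I}\|\bar Z-Z^*O\|_F^2\le\frac{\|\bar Z\bar Z^\top-Z^*Z^{*\top}\|_F^2}{2(\sqrt2-1)\lambda_{\min}(Z^{*\top}Z^*)}.$$
Since $Z^{*\top}Z^*\succeq nI/B$, the first two claims follow. Optimal alignment makes $\bar Z^\top Z^*$ symmetric, so $u^*\in\mathcal T$.

*Part 2.* The space $\mathcal T^\perp$ consists of the arrays $h=(0,\ 1v^\top+\bar Z\Omega)$ with $\Omega$ skew-symmetric. The two summands are orthogonal. By Part 1, such an array satisfies $\|h\|_\infty\le C(|v|+\|\Omega\|_F)\le C\|h\|_n$. This proves the claim.

*Part 3.* Let $I_{ij}$ denote $I^2_{ij}$, or $I_{ijl}$ for a fixed $l$. Hoeffding's inequality, a finite net of functions and a union bound give
$$\max_i\sup_f\Big|\frac1n\sum_j(qI_{ij}-1)f(u_j^*)\Big|=o_p(1). \tag{A9}$$
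The supremum is over functions on $\{|v|\le B\}$ whose size and Lipschitz constant are at most $C$. This class is invariant under the alignment.

By (A9) and Part 1, $\sum_jI^2_{ij}\bar b_j\bar b_j^\top\succeq cnI$ for all $i$. Each objective in step 3 of Algorithm 1 is therefore $cd$-strongly concave on the ball. Its gradient at $u_i^*$ is
$$\sum_jI^2_{ij}(A_{ij}-p_{ij})\bar b_j+O(d^{3/4}).$$
Condition on the labels and the edges labeled 1. Since $L\le d$, Bernstein's inequality bounds the sum by $C\sqrt{dL}$ with probability at least $1-e^{-2L}$. In that case $|\hat u_i-u_i^*|\le C\tau$.

Let $\mathcal B$ be the set of nodes where this bound fails. Markov's inequality gives its stated size. Since $e^{-L}=o(\tau)$, we also get $\|\hat u-u^*\|_n\le C\tau$ with probability tending to one. Finally, $\hat u-u^\circ=(I-\Pi)(\hat u-u^*)$ has rows of size at most $C\tau$ by Part 2. $\blacksquare$

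**Lemma A4.** *There are constants $c_0,c_1>0$ such that, for large $C_0$, the following holds with probability tending to one.*

1. *For complex $v$ with $\|v\|_\infty<c_1$, iteration (3) converges to its unique fixed point $h(v)$ in the ball $\|h\|_\infty\le c_0$ of the complexification of $\mathcal T$.*
2. *The map $h$ is holomorphic, is real for real $v$, and satisfies $\|h(v)-h(v')\|_n\le C\|v-v'\|_n$.*
3. *If $\|u-u^\circ\|_\infty\le c_0$, then $g$ and its first two derivatives are bounded at each $\theta(u_i,u_j)$, and $\operatorname{Re}g\{\theta(u_i,u_j)\}\ge c$.*

**Proof of Lemma A4.** The function $g$ is holomorphic and bounded in a fixed complex neighborhood of any bounded real interval, uniformly in $\rho\le1$. On the interval, $g$ and $g'$ are bounded below by a positive constant. This gives Part 3 for small $c_0$.

Write $DF(u^\circ)=\mathsf D+\mathsf K$, where $\mathsf D$ is block diagonal and $\mathsf K$ has off-diagonal blocks of size $O(1/n)$. Put $g'_{ij}=g'\{\theta(u_i^\circ,u_j^\circ)\}$. We compare $DF(u^\circ)$ with the matrix $\mathsf H$ whose blocks are
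$$\mathsf H_{ii}=\frac1n\sum_{j\ne i}g'_{ij}\bar b_j\bar b_j^\top,\qquad\mathsf H_{ij}=\frac1ng'_{ij}\bar b_j\bar b_i^\top .$$

In the diagonal blocks, replacing $u_j^\circ$ and $\bar u_j$ by $u_j^*$ costs $O(\tau)$. Then (A9) gives $\mathsf D_{ii}=\mathsf H_{ii}+O(\tau)+o_p(1)$ uniformly in $i$. Since $\mathsf H_{ii}\succeq cI$, the inverses $\mathsf D_{ii}^{-1}$ are uniformly bounded.

In the off-diagonal blocks, replacing $u^\circ$ and $\bar u$ by $u^*$ costs $O(\tau)$ in Frobenius norm. The remaining difference is formed from rows of the $r+1$ matrices with blocks
$$n^{-1}(qI_{ijl}-1)\,g'\{\theta(u_i^*,u_j^*)\}\,b_j^*b_i^{*\top},\qquad b_j^*=(1,z_j^{*\top})^\top .$$
Their operator norms do not depend on the alignment. In a fixed frame, their blocks are centered, of size $O(1/n)$ and independent across dyads. Hoeffding's inequality and a net of the sphere bound the norms by $O_p(n^{-1/2})$. Thus $DF(u^\circ)=\mathsf H+O(\tau)+o_p(1)$ in operator norm.

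The next calculation is that of Lemma A2 of ZYH. For $h=(h_a,E)\in\mathcal T$, the matrix with entries $\bar b_j^\top h_i+\bar b_i^\top h_j$ has squared Frobenius norm
$$2n|h_a|^2+2(1^\top h_a)^2+2\operatorname{tr}(E^\top E\,\bar Z^\top\bar Z)+2\|\bar Z^\top E\|_F^2\ge cn|h|^2 .$$
Its diagonal contributes at most $C|h|^2$. Therefore
$$h^\top\mathsf Hh=\frac1n\sum_{i<j}g'_{ij}(\bar b_j^\top h_i+\bar b_i^\top h_j)^2\ge c|h|^2 .$$
For small $\tau$, it follows that $\Gamma$ exists and $\|\Gamma v\|_n\le C\|v\|_n$.

If $h=\Gamma v$, then
$$\mathsf Dh=v-\mathsf Kh+(I-\Pi)\{DF(u^\circ)h-v\}.$$
We have $\|\mathsf Kh\|_\infty\le C\|h\|_n$, and Lemma A3 bounds the last term. Hence $\|\Gamma v\|_\infty\le C\|v\|_\infty$ as well.

On the complexification of $\mathcal T$, the map (3) has derivative $\Gamma\{DF(u^\circ)-DF(u^\circ+h)\}$. The matrix in braces has diagonal blocks $O(\|h\|_\infty)$ and off-diagonal blocks $O(\|h\|_\infty/n)$. For small $c_0$, the map is thus a $1/2$-contraction on $\|h\|_\infty\le c_0$ in both $\|\cdot\|_\infty$ and $\|\cdot\|_n$. It sends zero to $\Gamma v$, so it preserves the ball when $c_1$ is small.

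This gives the unique fixed point and the Lipschitz bound. The iterates are holomorphic in $v$, real for real $v$ and uniformly convergent, so $h$ has the same properties. $\blacksquare$

**Lemma A5.** *Let $T_1,\dots,T_n$ be independent real variables with*
$$|T_j|\le C/d,\qquad\sum_jET_j^2\le C/d,\qquad\sum_j(ET_j)^2\le C\tau^2/n .$$
*Suppose $1\le L\le d\tau^2$ and $\tau\le1$. Put $\Delta=\sum_jET_j$, and form $U$ as in step 4 of Algorithm 1. If $C_1$ is large enough, then $|\Delta|\le R/8$ and*
$$\mathrm{TV}(\text{law of }U,\ \mathcal H_\Delta)\le C(n^{-1}+e^{-2L}).$$

**Proof of Lemma A5.** Cauchy–Schwarz gives $\sum_j|ET_j|\le C\tau$. By Bernstein's inequality, with probability at least $1-e^{-4L}$,
$$\Big|\sum_jT_j\Big|\le C\tau,\qquad\sum_jT_j^2\le C/d .$$
For complex $x$ we have $|1+x|^2\le\exp(2\operatorname{Re}x+|x|^2)$. On this event, for $k\le L$ and complex $t$ with $|t|=k/\tau$,
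$$\Big|\prod_j(1+tT_j)\Big|^2\le\exp\{Ck+Ck^2/(d\tau^2)\}\le e^{Ck}.$$
By independence, the unconditional expectation of the left side satisfies the same bound.

The coefficient of $t^k$ in the product is $H_k/k!$. Cauchy's estimate gives $|H_k|\le(C\tau)^k$ on the event, and Parseval's identity gives $(EH_k^2)^{1/2}\le(C\tau)^k$. Choose $C_1$ so that $R/8$ exceeds each of these multiples of $\tau$.

The difference $\Delta^k-EH_k$ is a sum of products of means over $k$-tuples with a repeated index. It is zero for $k=1$. For $k\ge2$, after enlarging $C_1$ if necessary,
$$|\Delta^k-EH_k|\le\binom k2\sum_j(ET_j)^2\Big(\sum_j|ET_j|\Big)^{k-2}\le\frac{k^2}n(R/8)^k .$$

Let $\mathcal E$ be the event that the algorithm falls back on a uniform angle, so that $\Pr(\mathcal E)\le e^{-4L}$. The angle has unconditional density
$$1+2\sum_{k\le L}R^{-k}\{EH_k-E(H_k1_{\mathcal E})\}\cos k\varphi .$$
Cauchy–Schwarz gives $|E(H_k1_{\mathcal E})|\le(R/8)^ke^{-2L}$. This density therefore differs uniformly from the Poisson kernel by at most $C(n^{-1}+e^{-2L}+8^{-L})$. Since $8>e^2$, the claim follows. $\blacksquare$

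**Lemma A6.** *Let $U_k\sim\mathcal H_{\Delta_k}$ be finitely many independent variables, with $|\Delta_k|\le R/8$. Let $\Phi$ be holomorphic near the closed polydisc of radius $R$, with $\sum_k|\partial_k\Phi|^2\le\lambda^2$ there. Then $E|\Phi(U)-\Phi(\Delta)|^2\le2R^2\lambda^2$.*

**Proof of Lemma A6.** The Poisson formula, applied to each coordinate, gives $E\Phi(U)=\Phi(\Delta)$. For a holomorphic function $f$ of one variable, the bounds on the Poisson kernel and Parseval's identity give
$$\operatorname{Var}f(U_k)\le\tfrac97\int|f-f(0)|^2\,d\mathcal H_0\le\tfrac97R^2\int|f'|^2\,d\mathcal H_0\le2R^2E|f'(U_k)|^2 .$$
Apply this to each coordinate of $\Phi$ and sum, using the Efron–Stein inequality. $\blacksquare$
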